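\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\f}{\frac}
\newcommand{\sA}{\mathscr{A}}

\begin{document}

\title{\bf Minimum Sample Size for Estimation of Binomial Parameters over All Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen showed how to compute the smallest sample size for which the sample proportion has margin of error $\vep$ at confidence level $1-\de$. We ask for the smallest sample size when the estimator may be any function of the number of successes. Let $z$ be the two-sided normal quantile. For $z>\sqrt3$, that is, at confidence levels above about $91.7\%$, we prove that as $\vep\to0$ the answer is
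\[
\f{z^2}{4\vep^2}-\f z\vep+\f{\theta}{2\vep}
-\Big(\f{(z^2-3)\theta}{12\vep}\Big)^{1/2}
+\Big(\f{z^2(z^2-3)}{12\theta\vep}\Big)^{1/4}+O\Big(\f1\theta\Big),
\]
where $\theta$ is an explicit sawtooth function of $\vep$. This value is attained by adding equal numbers of fictitious successes and failures to the data. The lower bound assumes neither monotonicity nor symmetry. For $z<\sqrt3$ the term of order $\vep^{-1/2}$ has a different form and the opposite sign. For $z>\sqrt3$ we also show that the terms containing $\theta$ are replaced by $O(1)$ if the estimator may be randomized, or may depend on the order of the trials.
\end{abstract}

\section{Introduction}

Estimating a success probability is one of the oldest tasks in statistics, and the number of trials must often be fixed before any data are seen. Let $X_1,\dots,X_n$ be independent Bernoulli variables with mean $p$, and let $K=X_1+\dots+X_n$. Given a margin of error $\vep$ and a confidence parameter $\de\in(0,1)$, call an estimator $T$ \emph{valid} if
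\begin{equation}\label{valid}
\Pr\{|T-p|<\vep\}>1-\de\qquad\text{for all }p\in[0,1].
\end{equation}

Chen \cite{Chen} gave an exact method for finding the least $n$ such that $K/n$ is valid. He motivates this estimator by its likelihood and unbiasedness properties. Neither property is part of requirement (\ref{valid}), which suggests the following question.

\bigskip
{\it How small can the sample size be if the estimator may be any function of the number of successes, and which estimator attains the minimum?}
\bigskip

Call $n$ \emph{feasible} if some function $T(K)$ is valid, and let $N$ be the least feasible $n$. Our main result is a five-term expansion of $N$ for fixed $\de$ and small $\vep$. It applies at all the confidence levels tabulated in \cite{Chen}. It shows that $N$ has jumps of size about $1/(2\vep)$, locates them, and determines $N$ to within a bounded number of trials away from them.

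Section 2 reviews earlier work and states the main result. Section 3 treats lower confidence levels. Section 4 measures the gain from randomization, and Section 5 concludes. All proofs are in the appendices.

We write $B(n,k,p)=\Pr\{K=k\}$, and $\Phi$, $\phi$ for the standard normal distribution function and density. The number $\de$ is fixed throughout, and $z$, $\ga$, $\xi$ are defined by
\[
2\Phi(z)-1=1-\de,\qquad \ga=\f{z(z^2-3)}{12},\qquad \xi=\f{z^2}{2\vep}-z .
\]
The condition $z>\sqrt3$ means $\de<0.0832\ldots$. Positive constants $c,C$, and the constants in $O(\cdot)$, may depend on $\de$ and on parameters declared fixed. A \emph{pseudo-count estimator} is one of the form
\[
T_d=\f{K+d/2}{n+d},\qquad d\ge0 .
\]
We often use the fact that a feasible $n$ remains feasible when $\vep$ is increased.

\section{Control of Absolute Error at High Confidence Levels}

We begin with what is known. The normal approximation suggests the sample size $z^2/(4\vep^2)$. Exact calculations based on the sample proportion are due to Rahme and Joseph \cite{RJ} and Chen \cite{Chen}. Lattice effects in the coverage of particular intervals were analysed by Brown, Cai and DasGupta \cite{BCD}. For squared error, Hodges and Lehmann \cite{HL} proved that $T_{\sqrt n}$ is minimax.

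The closest work is the Push algorithm of Lorden and Asparouhov \cite{Asp}, developed by Bartroff and Chakraborty \cite{BC}. For a given $n$, it computes recursively the shortest nondecreasing fixed-width interval with endpoints on a grid. It is based on the randomized statistic $K+U$, where $U$ is uniform, and its optimality theorem requires this randomization. Bartroff and Chakraborty also found numerically, for $n=10$ and $20$, that randomized pseudo-count estimators come close to the optimum. We know of no earlier expansion of $N$ beyond its leading term.

Without randomization, the choice of $T$ is an integer problem, and the usual reduction to monotone rules is not available. The solution is as follows.

\begin{theorem}\label{main}
Let $z>\sqrt3$. There is a constant $C$ with the following property. For every sufficiently small $\vep$ there is a number $\theta$ such that
\begin{equation}\label{theta}
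\xi+\theta\in\mathbb Z,\qquad 2\sqrt{z\vep}-C\vep\le\theta\le1+2\sqrt{z\vep}+C\vep,
\end{equation}
and
\begin{equation}\label{expansion}
N=\f{z^2}{4\vep^2}-\f z\vep+\f{\theta}{2\vep}
-\Big(\f{(z^2-3)\theta}{12\vep}\Big)^{1/2}
+\Big(\f{z^2(z^2-3)}{12\theta\vep}\Big)^{1/4}+O\Big(\f1\theta\Big).
\end{equation}
The same statement holds with $N$ replaced by the least $n$ for which some pseudo-count estimator is valid.
\end{theorem}

The proof is in Appendix B. Unless $\xi+2\sqrt{z\vep}$ is within $C\vep$ of an integer, (\ref{theta}) forces
\[
\theta=\big\lceil\xi+2\sqrt{z\vep}\,\big\rceil-\xi .
\]
If, in addition, $\theta$ stays away from zero, then the remainder in (\ref{expansion}) is bounded. In that case no function of $K$ saves more than a bounded number of trials over the best pseudo-count estimator. By contrast, the sample proportion needs at least $z^2/(4\vep^2)-O(1)$ trials (see the end of Appendix D), which exceeds $N$ by at least $(z-\f12-o(1))/\vep$.

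The mechanism is the following. For $p$ near $\f12$, the set $\{k:|T(k)-p|<\vep\}$ must contain about $m=\lceil z\sqrt n\rceil$ integers. For values of $p$ spaced $2\vep$ apart, these sets are disjoint. If $m>2n\vep$, they therefore drift away from $np$ as $p$ moves away from $\f12$. The drift can be tolerated only as far as the falling variance compensates for it. To make this precise, for an integer $m$ put
\begin{equation}\label{ay}
\al=m-z\sqrt n,\qquad y=\f m{2\vep}-n-\sqrt n,
\end{equation}
and, for $z>\sqrt3$ and $\al>0$, put
\[
R(\al)=\min_{t>0}\Big\{\f{\al}{zt^2}-\f1t+\f{\ga\sqrt n}{z}\,t^2\Big\}.
\]

\begin{theorem}\label{crit}
Let $z>\sqrt3$ and fix $a\in(0,\f12)$. There is a constant $C$ such that the following hold for all sufficiently large $n$, all integers $m$ and all $\vep>0$.

(I) If $an^{-1/4}\le\al\le1$ and $y<R(\al)-C$, then $T_d$ is valid for $d=\sqrt n+R(\al)-C$.

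(II) If $-1\le\al\le1-a$ and $n$ is feasible, then $y\le R(\max\{\al,an^{-1/4}\})+C$.

(III) If $-1\le\al\le-n^{-1/4}$ and $n$ is feasible, then $y\le-\sqrt n/(20z)$.
\end{theorem}

The proof is in Appendix A. The value $z=\sqrt3$ arises from a comparison of normal estimators with equal mean squared error. Kaplan and Liu \cite{KL} found the threshold $91.7\%$ in that comparison numerically.

Table \ref{tab} indicates the size of the effects. Its last two columns evaluate asymptotic formulas with the remainders dropped. They are not certified sample sizes.

\begin{table}[ht]
\caption{Exact sample sizes for $K/n$ and asymptotic optimal sample sizes}\label{tab}
\begin{center}
\begin{tabular}{|c|c||c||c|c|}
\hline
$\vep$&$\de$&$K/n$, from \cite{Chen}&Theorem \ref{main}&Theorem \ref{rand}\\ \hline\hline
0.01&0.05&9651&9452&9408\\ \hline
0.01&0.01&16601&16370&16330\\ \hline
0.01&0.001&27101&26783&26740\\ \hline
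0.001&0.05&960501&958522&958405\\ \hline
0.001&0.01&1659001&1656217&1656148\\ \hline
0.001&0.001&2707001&2703847&2703601\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Control of Absolute Error at Lower Confidence Levels}

When $z<\sqrt3$, the tolerable drift grows more slowly, and the binding constraint changes. The drift must now be slow enough that, at some value of $p$, a set of $m-1$ integers suffices.

\begin{theorem}\label{low}
Let $0<z\le\sqrt3$, fix $a\in(0,\f12)$, and put $\theta=\lceil\xi\rceil-\xi$. As $\vep\to0$ with $a\le\theta\le1-a$,
\[
N=\f{z^2}{4\vep^2}-\f z\vep+\f\theta{2\vep}
+\Big(\f{(3-z^2)(2-\theta)}{12\vep}\Big)^{1/2}+o(\vep^{-1/2}).
\]
\end{theorem}

The proof is in Appendix C. The estimator constructed there is increasing and piecewise linear in $K$.

\section{Control of Absolute Error with Randomization}

Let $N_{\rm rand}$ be the least $n$ for which some randomized estimator is valid. Let $N_{\rm ord}$ be the least $n$ for which some nonrandomized function of the sequence $(X_1,\dots,X_n)$ is valid. Then $N_{\rm rand}\le N_{\rm ord}\le N$. The following benchmark is much easier than Theorem \ref{main}.

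\begin{theorem}\label{rand}
Let $z>\sqrt3$. As $\vep\to0$, both $N_{\rm rand}$ and $N_{\rm ord}$ equal
\[
\f{z^2}{4\vep^2}-\f z\vep+O(1).
\]
\end{theorem}

The proof is in Appendix D. The upper bound combines the Hodges--Lehmann estimator with the smoothing of Stevens \cite{St} and the data-based randomization of Korn \cite{Korn}. The lower bound uses a prior on a grid of spacing $2\vep$, a device familiar from the bounded normal mean problem \cite{ZM}.

Theorems \ref{main} and \ref{rand} give $N-N_{\rm ord}=\theta/(2\vep)+O(\vep^{-1/2})$. Thus, although $K$ is sufficient, a statistician who does not randomize pays up to about $1/(2\vep)$ extra trials for discarding the order of the observations.

\section{Conclusion}

At confidence levels above about $91.7\%$, we have found the minimum sample size over all functions of the number of successes, with a bounded error away from its jumps. A pseudo-count estimator attains it to that accuracy. At lower levels we have found it up to $o(\vep^{-1/2})$, again away from the jumps. These results are asymptotic for fixed $\de$, and we have not computed the constants in the remainders.

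\appendix

\section{Proof of Theorem \ref{crit}}

In all the appendices, $\al$ and $y$ are given by (\ref{ay}), and
\[
h=n^{-1/2},\qquad t=2p-1,\qquad \tau=\sqrt{1-t^2},\qquad \lambda=1+hy .
\]
Thus $m=2\vep(n+\lambda\sqrt n)$, and $K$ has standard deviation $\tau/(2h)$.

A \emph{block} is a set of consecutive integers. An interval or a block has \emph{offset} $b$ if its midpoint is $np+b/(2h)$. A closed interval of length at least an integer $\mu$ contains a block of $\mu$ integers whose offset is within $h$ of its own.

Let $U$ be uniform on $[-\f12,\f12]$ and independent of $K$. Let $P(\mu,b,t)$ be the probability that $K+U$ lies in the interval of length $\mu$ and offset $b$. A block of $\mu$ integers with offset $b$ contains $K$ with probability exactly $P(\mu,b,t)$. Put
\[
G(w,b,t)=\Phi\Big(\f{w+b}\tau\Big)+\Phi\Big(\f{w-b}\tau\Big)-1,
\]
and note that $G(w,b,t)\le G(w,0,t)$ for $w\ge0$.

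Three lemmas are needed. Except for part (c) of Lemma \ref{approx}, the first two hold for every $z>0$.

\begin{lemma}\label{approx}
Fix $\bar t\in(0,1)$.

(a) Uniformly in $|t|\le\bar t$, $\mu\ge0$ and $b$,
\[
P(\mu,b,t)=G(\mu h,b,t)+O\big(h|t|\min\{|b|,1\}+h^2\big).
\]

(b) If $\mu h-z=O(h)$, $|t|\le\f12$, $|b|\le1$ and $D=b^2-t^2$, then
\[
P(\mu,b,t)=1-\de+2\phi(z)\Big(\mu h-z-\f{zD}2+\ga t^4\Big)+O\big(h^2+ht^2+D^2+t^2|D|+t^6\big).
\]

(c) If $z>\sqrt3$, then $G(z,t,t)\ge1-\de+ct^4$ for $|t|\le\bar t$.
\end{lemma}

\begin{proof}
Let $v^2=np(1-p)\ge25$ and $F(x)=\Phi(x)+(1-2p)(1-x^2)\phi(x)/(6v)$. Uspensky's theorem \cite[Chapter VII]{Usp} states that, for integers $k\le l$,
\[
\Pr\{k\le K\le l\}=F\Big(\f{l+\f12-np}{v}\Big)-F\Big(\f{k-\f12-np}{v}\Big)+O(v^{-2}),
\]
with an absolute constant. The distribution function of $K+U$ is linear between consecutive half-integers, and linear interpolation adds an error $O(v^{-2})$. Since $(1-x^2)\phi(x)$ is even, bounded and Lipschitz, (a) follows.

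For $g(t)=G(z,t,t)$, differentiation gives
\[
\tau^3g'(t)=(1+zt)\,\phi\Big(\f{z+t}\tau\Big)-(1-zt)\,\phi\Big(\f{z-t}\tau\Big).
\]
This is positive if $zt\ge1$. If $0<zt<1$, the logarithm of the ratio of the two terms is
\[
\ln\f{1+zt}{1-zt}-\f{2zt}{1-t^2}=2z\sum_{i\ge1}\Big(\f{z^{2i}}{2i+1}-1\Big)t^{2i+1}.
\]
As $g$ is even and analytic, we obtain $g(t)=1-\de+2\phi(z)\ga t^4+O(t^6)$. If $z^2>3$, every coefficient of the series is positive, so $g$ increases strictly on $[0,1)$. This proves (c).

Finally, $G$ is a smooth function of $(w,b^2,t^2)$. At $(z,0,0)$, its derivatives in the first two variables are $2\phi(z)$ and $-z\phi(z)$. Expanding in these two variables around $(z,t^2,t^2)$ and using (a) gives (b).
\end{proof}

We record a special case of (b). Fix $A$ and suppose that $|\al|\le1$, $|y|\le Ah^{-1/2}$, $0\le t\le Ah^{1/4}$ and $b=\lambda t+\omega h+O(h^2)$, where $|\omega|\le1$. Then $D=2hyt^2+2\omega ht+O(h^2+ht^2)=O(h)$. Hence
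\begin{equation}\label{sigma}
\f{P(m,b,t)-(1-\de)}{2\phi(z)h}=\sigma(t)+(1-\omega)zt+O(h+t^2),
\qquad \sigma(t)=\al-zt-zyt^2+\f{\ga t^4}h .
\end{equation}

The next lemma is the source of all our lower bounds for $N$. Like the Push algorithm, it passes from one acceptance set to the next. The additional work is to count integers exactly when these sets are not blocks. Define
\[
s(t)=h^2+\max_{|t_0|\le h^2}\f{P\big(m,\,h+\lambda(t-t_0),\,t\big)-(1-\de)}{2\phi(z)h}.
\]

\begin{lemma}\label{count}
Fix $a\in(0,1)$ and $A>0$. Let $n$ be sufficiently large, $-1\le\al\le1-a$ and $\f12\le\lambda\le2$. Suppose that, for some $u\in[0,Ah^{1/4}]$,

(i) $s(t)\le1-a$ for $0\le t\le u$;

(ii) $s(t)\le0$ for $u\le t\le u+h^{4/5}$;

(iii) $s(t)\le t(t-u)/(5h)$ for $u+h^{4/5}\le t\le u+h^{2/5}$.

\noindent Then $n$ is not feasible.
\end{lemma}

\begin{proof}
Suppose that $T(K)$ is valid. Note that $2\vep=zh(1+O(h))$. Put $L=\lceil\ln n\rceil$.

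\medskip\noindent\emph{Step 1: a partition of the integers.}
Choose $p_0$ with $|2p_0-1|\le h^2$ and $np_0-m/2\in\mathbb Z$. For $j\in\mathbb Z$, put $p_j=p_0+2\vep j$ and $t_j=2p_j-1$. When $p_j\in[0,1]$, write $f_j(k)=B(n,k,p_j)$, and use $f_j$ also for the corresponding measure.

Say that $j$ \emph{owns} the integer $k$ if $0\le k\le n$, $|T(k)-p_j|<\vep$ and $np_{j-L+1}\le k\le np_{j+L-1}$. At most one $j$ qualifies. If none does, give $k$ to an index $j$ with $np_j$ nearest to $k$. Let $\sA_j$ be the set owned by $j$. These finite sets partition $\mathbb Z$, and $\sA_j\subset[np_{j-L+1},np_{j+L-1}]$. By Hoeffding's inequality,
\begin{equation}\label{cover}
f_j(\sA_j)>1-\de-h^4\qquad\text{whenever }p_j\in[0,1].
\end{equation}
The integer
\begin{equation}\label{M}
M_j=\nu+\#\{k\ge\nu:\text{owner}(k)<j\}-\#\{k<\nu:\text{owner}(k)\ge j\}
\end{equation}
does not depend on the choice of $\nu\in\mathbb Z$. It is the point at which $\sA_j$ would begin if the owners were sorted. We have $M_{j+1}-M_j=|\sA_j|$ and $M_j-np_j=O(L/h)$.

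Let $W_j$ be the block of $m$ integers beginning at $k_j=np_0-m/2+1+jm$. Its offset at $p_j$ is $h+\lambda(t_j-t_0)$. Put $E_j=M_j-k_j$, so that
\[
E_{j+1}-E_j=|\sA_j|-m .
\]
Let $J$ be the largest index with $t_J\le u+h^{2/5}$. Then $E_J=O(L/h)$. We shall contradict this bound.

\medskip\noindent\emph{Step 2: point probabilities.}
Let $\nu_j=\lfloor(n+1)p_j\rfloor$, which is a mode of $f_j$, and let $Q_j=\{\nu_j,\dots,\nu_{j+1}-1\}$. Call $k$ \emph{far from $j$} if $k\notin Q_{j-1}\cup Q_j$. Let $\psi_j$ be the number of points of $\sA_j$ that are far from $j$.

By Stirling's formula, for $|t|\le\f12$ and $k-np=O(1/h)$,
\[
B(n,k,p)=\f{2h}\tau\,\phi\Big(\f{2h(k-np)}\tau\Big)(1+O(h)).
\]
Hence the following hold uniformly for $0\le j\le J$. The first point of $W_j$ lies in $Q_{j-1}$ and the last lies in $Q_j$. Both $r_j=f_j(k_j+m-1)$ and the $m$-th largest value $r_j^*$ of $f_j$ equal $(2\phi(z)+o(1))h$. At points far from $j$, unimodality gives $f_j\le(2\phi(2z)+o(1))h$. So there is a constant $\rho\in(0,1)$ such that $f_j\le(1-\rho)\min\{r_j,r_j^*\}$ at all points far from $j$.

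Write $f_j(k_j)=(1+\ka_j)r_j$. For $L<j\le J$ we have $h=o(t_j)$, and the same formula gives
\begin{equation}\label{kappa}
\ka_j=(2z+o(1))\lambda t_j,\qquad\text{so that}\qquad 0<\ka_j=O(h^{1/4}).
\end{equation}

\medskip\noindent\emph{Step 3: the central indices.}
Let $0\le j\le L$, and let $W^*$ be a block consisting of $m$ most probable points of $f_j$. Summing $(1_{\sA_j}-1_{W^*})(f_j-r_j^*)$ over all integers gives
\[
f_j(\sA_j)-f_j(W^*)\le r_j^*\big(|\sA_j|-m-\rho\psi_j\big).
\]
Since $t_j=O(hL)$, Lemma \ref{approx}(a) gives $f_j(W^*)\le1-\de+2\phi(z)h(\al+o(1))$. With (\ref{cover}), this yields
\begin{equation}\label{centre}
|\sA_j|-m>-1+\rho\psi_j\qquad(0\le j\le L).
\end{equation}
In particular $M_1-M_0\ge m$. So either $M_1\ge np_0+m/2+1$ or $M_0\le np_0-m/2$. The reflection $k\mapsto n-k$, $p\mapsto1-p$, $j\mapsto-j$ preserves the properties of the partition and replaces $M_1$ by $n+1-M_0$. It turns the second alternative into the first. We may therefore assume that $E_1\ge0$.

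\medskip\noindent\emph{Step 4: the remaining indices.}
Let $L<j\le J$. Put
\[
\Delta^-=|\sA_j\cap Q_{j-1}|-|W_j\cap Q_{j-1}|,\qquad
\Delta^+=|\sA_j\cap Q_j|-|W_j\cap Q_j|,\qquad
\Psi_j=\sum_{i=j-L}^{j-1}\psi_i .
\]
Since $f_j$ is nondecreasing on $Q_{j-1}$ and nonincreasing on $Q_j$,
\[
\f{f_j(\sA_j)-f_j(W_j)}{r_j}\le(1+\ka_j)\Delta^-+\Delta^++(1-\rho)\psi_j
=|\sA_j|-m+\ka_j\Delta^--\rho\psi_j .
\]
A point $k\ge\nu_j$ with owner $i<j$ is far from $i$, and $i\ge j-L$. Thus (\ref{M}) with $\nu=\nu_j$ gives $M_j\le\nu_j+\Psi_j-|\sA_j\cap Q_{j-1}|$. As $|W_j\cap Q_{j-1}|=\nu_j-k_j$, this says that $\Delta^-\le\Psi_j-E_j$. Put $s_j=2\phi(z)h\,s(t_j)/r_j=(1+o(1))s(t_j)$. From (\ref{cover}) we obtain
\begin{equation}\label{key}
|\sA_j|-m>-s_j+\rho\psi_j+\ka_j(E_j-\Psi_j)\qquad(L<j\le J).
\end{equation}

Let $j_1$ be the least $j>L$ with $t_j\ge u$, and let $j_2=j_1+L^4$. Then $t_{j_2}=u+O(hL^4)$. If $t_j\ge u+h^{4/5}$, then (\ref{kappa}) gives $\ka_j(j-j_2)=(\lambda+o(1))t_j(t_j-u)/h$. So (i)--(iii) imply
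\begin{equation}\label{sj}
s_j\le
\begin{cases}
1-a/2&\text{for }L<j<j_1,\\
0&\text{for }j_1\le j\le j_2,\\
\ka_j(j-j_2)/2&\text{for }j_2\le j\le J.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 5: a potential function.}
In (\ref{key}), far points have an immediate cost and may bring a small benefit during the next $L$ steps. We therefore spread their cost over those steps. Put $g_i=\lfloor\rho\psi_i\rfloor$ for $i\ge1$ and $g_i=0$ for $i\le0$. Define
\[
\Gamma_j=\sum_{i=j-L}^{j-1}g_i,\qquad Z_j=|\sA_j|-m-g_j,\qquad
V_j=E_j-\f1L\sum_{i=j-L}^{j-1}(i+L+1-j)g_i .
\]
Then $Z_j$ is an integer, $V_j\le E_j$, $V_1=E_1\ge0$, and
\[
V_{j+1}-V_j=Z_j+\f{\Gamma_j}L .
\]
Also $\rho\Psi_j\le\Gamma_j+L$ for $j>L$. We prove three claims.

\smallskip
\emph{Claim 1: $V_{j+1}-V_j\ge\Gamma_j/(2L)$ for $1\le j<j_2$.}
For $j\le L$, (\ref{centre}) gives $Z_j\ge0$. For $j>L$, induction gives $E_j\ge V_j\ge0$. By (\ref{kappa}), (\ref{key}) and (\ref{sj}),
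\[
Z_j>-1+a/4-x,\qquad\text{where }x=\ka_j\Gamma_j/\rho .
\]
If $x\le a/4$, then $Z_j\ge0$, because $Z_j$ is an integer. If $x>a/4$, the right side is at least $-4x/a$. In both cases $Z_j\ge-4x/a\ge-\Gamma_j/(2L)$.

\smallskip
\emph{Claim 2: $V_{j_2}\ge16L/\rho$.}
Since $j_2-j_1=L^4$, it is enough to show that $V$ gains at least $1/(2L)$ over any $L+1$ consecutive steps $j-L,\dots,j$ in $[j_1,j_2)$. If $\Gamma_i>0$ at one of these steps, this follows from Claim 1. Otherwise $\ka_i\Psi_i\le\ka_iL/\rho<\rho$ at all of them, and $g_i=0$ for $j-L\le i<j$. If $\psi_i\ge1$ for some $i$ in the latter range, then (\ref{key}) gives $Z_i>0$. If not, then $\Psi_j=0$, and (\ref{key}) gives $Z_j>0$. In either case one step gains at least $1$.

\smallskip
\emph{Claim 3: $V_{j+1}-V_j\ge\max\{1,\ka_jV_j/4\}$ for $j_2\le j<J$.}
By induction, $V_j\ge16L/\rho+j-j_2$. Hence $s_j\le\ka_jV_j/2$, and (\ref{key}) gives $Z_j>\ka_j(V_j/2-\Psi_j)$. If $\Psi_j\le V_j/4$, the claim follows because $Z_j$ is an integer. Otherwise $\Gamma_j\ge\rho\Psi_j-L\ge\rho\Psi_j/2$, and
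\[
V_{j+1}-V_j\ge\Big(\f\rho{2L}-\ka_j\Big)\Psi_j\ge\f{\rho V_j}{16L}\ge\max\Big\{1,\f{\ka_jV_j}4\Big\}.
\]

By (\ref{kappa}), $\sum_{j_2\le j<J}\ka_j\ge ch^{-1/5}$. Claims 2 and 3 now give $E_J\ge V_J\ge\exp(c'h^{-1/5})$ for some constant $c'>0$. This contradicts $E_J=O(L/h)$.
\end{proof}

\begin{lemma}\label{R}
Let $z>\sqrt3$, fix $a>0$, and let $n$ be large and $a\sqrt h\le\al\le1$. Put
\[
R_0(\al)=\f2z\Big(\f{\ga\al}h\Big)^{1/2}-\Big(\f\ga{\al h}\Big)^{1/4}.
\]
Then
\begin{equation}\label{Rb}
R_0(\al)-\f z{4\al}\le R(\al)\le R_0(\al),\qquad
-\f z{4\al}\le R(\al)\le-\f z{4\al}+\f{4\ga\al^2}{z^3h}.
\end{equation}
In particular $R(\al)=O(h^{-1/2})$. The minimum defining $R(\al)$ is attained at a point $t_*$ with $a\sqrt h/z\le t_*\le(h/\ga)^{1/4}$. The polynomial $\sigma_0(t)=\al-zt-zR(\al)t^2+\ga t^4/h$ satisfies
\begin{equation}\label{s0}
0\le\sigma_0(t)\le\al\quad(0\le t\le t_*),\qquad
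0\le\sigma_0(t)=O\big(h^{-3/2}t^2(t-t_*)^2\big)\quad(t\ge t_*).
\end{equation}
\end{lemma}

\begin{proof}
With $v=1/t$, we minimize $\chi(v)-v$, where $\chi(v)=\al v^2/z+\ga/(zhv^2)$. The function $\chi$ is smallest at $v_0=(\ga/(\al h))^{1/4}$, and $\chi''\ge2\al/z$. Hence
\[
\chi(v)-v\ge R_0(\al)+\f\al z(v-v_0)^2-(v-v_0),
\]
with equality at $v_0$. This gives the first pair of bounds. For the second pair, drop the term containing $\ga$ to get the lower bound, and take $t=2\al/z$ to get the upper bound.

The minimizer satisfies $zt_*/2+\ga t_*^4/h=\al$. This gives the bounds on $t_*$, and also $\al/t_*^4=O(h^{-3/2})$. The quartic $\sigma_0$ is nonnegative for $t\ge0$, has a double root at $t_*$, and has no cubic term. Therefore, for $t\ge0$,
\[
\sigma_0(t)=(t-t_*)^2\Big(\f{\ga t^2}h+\f{2\ga t_*t}h+\f\al{t_*^2}\Big)\le\f{\al}{t_*^4}\,(t^2-t_*^2)^2,
\]
where we used $\ga/h\le\al/t_*^4$. This proves (\ref{s0}).
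\end{proof}

We can now prove Theorem \ref{crit}. Once $n$ is so large that $C\sqrt h\le1$, the implied constants below do not depend on the constant $C$ of the theorem.

\medskip\noindent\emph{Proof of (I).}
Put $y'=R(\al)-C$, and assume by symmetry that $t\ge0$. Since $y<y'$, we have $2\vep(n+d)>m$. So $|T_d-p|<\vep$ whenever $K$ lies in a certain block of $m$ integers with offset $b=(1+hy')t+\omega h$, where $|\omega|\le1$.

Choose $\bar t<1$ with $4(1-\bar t^2)<\de$. As $|b|\le1+o(1)$ and $z-1>\f12$, the block contains every $k$ with $|k-np|\le1/(4h)$. Chebyshev's inequality then gives (\ref{valid}) for $t\ge\bar t$.

For $t\le\bar t$ we have $b^2-t^2=O(\sqrt h\,t^2+h)$. By Lemma \ref{approx}(a) and (c), the coverage probability is at least $1-\de+ct^4-O(\sqrt h\,t^2+h)$. This exceeds $1-\de$ when $t\ge Ah^{1/4}$, for a large constant $A$.

For $t\le Ah^{1/4}$, apply (\ref{sigma}) with $y'$ in place of $y$. If $t\le c\sqrt h$ for a small constant $c$, then $\sigma(t)\ge a\sqrt h/2$, which dominates the error. If $t\ge c\sqrt h$, the error is $O(t^2)$, while $\sigma(t)=\sigma_0(t)+zCt^2\ge zCt^2$. Taking $C$ large proves (I).

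\medskip\noindent\emph{Proof of (II).}
Let $\bar\al=\max\{\al,a\sqrt h\}$, and take $t_*$ and $\sigma_0$ from Lemma \ref{R} for $\bar\al$. If (II) fails, we may increase $\vep$ until $y=R(\bar\al)+C$. By (\ref{sigma}),
\[
s(t)\le\sigma_0(t)-zCt^2+O(h+t^2)\qquad(0\le t\le t_*+h^{2/5}).
\]
We check Lemma \ref{count} with $u=t_*$, using (\ref{s0}). Condition (i) holds with $a/2$ in place of $a$. For $t\ge t_*$ we have $h=O(t^2)$, so $s(t)\le\sigma_0(t)-t^2$ if $C$ is large. On the range of (ii), $\sigma_0(t)=O(h^{1/10}t^2)$. On the range of (iii), $\sigma_0(t)=O(h^{3/20})\,t(t-u)/h$. Thus (ii) and (iii) hold, and $n$ is not feasible, a contradiction.

\medskip\noindent\emph{Proof of (III).}
If (III) fails, increase $\vep$ until $\lambda=1-1/(20z)$. The offsets in the definition of $s(t)$ are at least $\lambda t$, so $D\ge-t^2/(10z)$. Also $D=O(t^2+h^2)$. For $0\le t\le h^{2/5}$, Lemma \ref{approx}(b) gives
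\[
s(t)\le-\sqrt h+\Big(\f1{20}+o(1)\Big)\f{t^2}h+O(h).
\]
Lemma \ref{count} applies with $u=0$, which is again a contradiction. \qed

\section{Proof of Theorem \ref{main}}

For an integer $m$, put $\theta=m-\xi$. Substituting $1/(2\vep)=(m-\theta+z)/z^2$ and $\sqrt n=(m-\al)/z$ in (\ref{ay}) gives the identity
\begin{equation}\label{id}
\theta=2\al-\f{z^2}m\,y+\f{\al(z-\al)}m .
\end{equation}
If $\al$ is bounded, then $z^2/m=zh(1+O(h))$. If both $\al$ and $\theta$ are bounded, then $h=(2\vep/z)(1+O(\vep))$, and
\begin{equation}\label{rel}
\al=\f\theta2+\vep y+O(\vep),\qquad
n=\f{z^2}{4\vep^2}-\f z\vep+\f\theta{2\vep}-y+O(1).
\end{equation}

Let $\hat N$ be either of the two minima in the theorem. The $n+1$ intervals $(T(k)-\vep,T(k)+\vep)$ of a valid estimator cover $[0,1]$, so $\hat N\to\infty$ as $\vep\to0$. We apply Theorem \ref{crit} with $a=1/100$.

\medskip\noindent\emph{Step 1: a first upper bound.}
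Let $m_1$ be the least integer with $m_1-\xi\ge2\sqrt{z\vep}+C_1\vep$, where $C_1$ is a constant. Take $m=m_1$, and choose $n$ with $\al=\f12\sqrt{z\vep}+O(\vep)$. Then $\al\ge a\sqrt h$. By (\ref{rel}) and (\ref{Rb}),
\[
y\le-\tfrac12\sqrt{z/\vep}-\tfrac12C_1+O(1),\qquad R(\al)\ge-\tfrac12\sqrt{z/\vep}-O(1).
\]
For large $C_1$, part (I) applies. Hence $z\sqrt{\hat N}<m_1$.

\medskip\noindent\emph{Step 2: proof of (\ref{theta}).}
Now take $n=\hat N$, and let $m$ be the integer with $-a<\al\le1-a$. Step 1 gives $m\le m_1$, which is the upper bound in (\ref{theta}). For the lower bound we use (\ref{id}) in three cases.

If $\al\le-\sqrt h$, then (III) gives $\theta\ge-2a+\f1{20}-O(h)>\f1{50}$.

If $-\sqrt h<\al<a\sqrt h$, then (II) and (\ref{Rb}) give $\theta\ge(25z^2-2)\sqrt h-O(h)$.

If $\al\ge a\sqrt h$, then (II) gives $\theta\ge2\al-zhR(\al)-O(h)$. When $\al\ge z\sqrt h$, the bound $R\le R_0$ yields $\theta\ge(2-o(1))\al$. When $\al\le z\sqrt h$, the last bound in (\ref{Rb}) yields
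\[
\theta\ge2\al+\f{z^2h}{4\al}-O(h)\ge z\sqrt{2h}-O(h).
\]

In every case $\theta\ge z\sqrt{2h}-O(h)>0$. So $\theta$ is bounded, and $z\sqrt{2h}=2\sqrt{z\vep}+O(\vep)$. This proves (\ref{theta}).

\medskip\noindent\emph{Step 3: proof of (\ref{expansion}).}
Keep $m$ and $\theta$ fixed from now on, and regard $\al$ and $y$ as functions of $n$. Both are decreasing. Let $Y$ be the value of $R_0(\theta/2)$ when $h$ is replaced by $2\vep/z$, namely
\[
Y=\Big(\f{(z^2-3)\theta}{12\vep}\Big)^{1/2}-\Big(\f{z^2(z^2-3)}{12\theta\vep}\Big)^{1/4}.
\]
By (\ref{rel}), it remains to show that $y(\hat N)=Y+O(1/\theta)$. Put $H=\sqrt{\theta/\vep}+1/\theta$. The number $(\theta\vep)^{-1/4}$ is the geometric mean of the two terms of $H$. Hence $Y=O(H)=O(\vep^{-1/2})$. By (II), also $y(\hat N)\le O(\vep^{-1/2})$. Let $A$ be a large constant.

Suppose first that $\theta\le A\sqrt\vep$. The first case of Step 2 is then excluded, so $\al(\hat N)>-\sqrt h$. By (\ref{rel}), $y(\hat N)\ge-O(\vep^{-1/2})$. Thus $y(\hat N)-Y=O(\vep^{-1/2})=O(1/\theta)$.

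Suppose next that $\theta>A\sqrt\vep$. Then $\vep H^2=O(1)$, and $\vep H/\theta\le2A^{-2}$ for small $\vep$. The implied constants in the rest of the proof do not depend on $A$. Consider any $n$ with $\al\in[\theta/4,3\theta/4]$. This interval lies in $[a\sqrt h,1-a]$, and $R_0'=O(H/\theta)$ on it. By (\ref{Rb}) and (\ref{rel}), for large $A$,
\[
|R(\al)-Y|\le O\Big(\f1\theta\Big)+O\Big(\f{\vep H}\theta\Big)\big(|y-Y|+H\big)\le O\Big(\f1\theta\Big)+\f{|y-Y|}2 .
\]
By (I) and (II), there is therefore a constant $C_2$ such that, for these $n$,
\begin{equation}\label{two}
y<Y-C_2/\theta\ \Longrightarrow\ \text{some $T_d$ is valid},\qquad
n\text{ is feasible}\ \Longrightarrow\ y\le Y+C_2/\theta .
\end{equation}

Consecutive values of $y$ differ by less than $2$, so there is an $n'$ with $Y-C_2/\theta-2\le y(n')<Y-C_2/\theta$. By (\ref{ay}), $n'=z^2/(4\vep^2)+O(1/\vep)$, so $\al(n')$ is bounded. Then (\ref{rel}) gives $|\al(n')-\theta/2|=O(\vep H)\le\theta/4$. By (\ref{two}), $\hat N\le n'$. Consequently
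\[
y(\hat N)\ge Y-C_2/\theta-2,\qquad \al(\hat N)\ge\theta/4 .
\]
Also $\al(\hat N)\le\theta/2+O(\sqrt\vep)\le3\theta/4$, by (\ref{rel}) and $y(\hat N)\le O(\vep^{-1/2})$. So (\ref{two}) applies to $\hat N$ and gives $y(\hat N)\le Y+C_2/\theta$. \qed

\section{Proof of Theorem \ref{low}}

Here $\ga\le0$. Put $e(\al)=-(2/z)\sqrt{(1-\al)|\ga|}$. The following lemma takes the place of Theorem \ref{crit}.

\begin{lemma}\label{lowlem}
Fix $a\in(0,\f12)$ and $\eta\in(0,1)$, and let $n$ be sufficiently large.

(a) If $-1\le\al\le1-a$ and $n$ is feasible, then $y\sqrt h\le e(\al)+\eta$.

(b) If $a\le\al\le1-a$ and $y\sqrt h<e(\al)-\eta$, then $n$ is feasible.
\end{lemma}

\begin{proof}
If $y\sqrt h=e(\al)\pm\eta$, then $\sigma(xh^{1/4})=q_\pm(x)+o(1)$ uniformly for bounded $x\ge0$, where
\[
q_\pm(x)=1-\big(\sqrt{1-\al}-\sqrt{|\ga|}\,x^2\big)^2\mp z\eta x^2 .
\]

If (a) fails, increase $\vep$ until $y\sqrt h=e(\al)+\eta$. We have $q_+\le1-c$ everywhere, and $q_+(x)\le-1$ when $z\eta x^2\ge2$. By (\ref{sigma}), Lemma \ref{count} applies with $u=(2/(z\eta))^{1/2}h^{1/4}$ and a smaller $a$. This is a contradiction.

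For (b), decrease $\vep$ until $y\sqrt h=e(\al)-\eta$. It then suffices to obtain $\Pr\{|T-p|\le\vep\}>1-\de$. Let $x_1^2=\min\{(1-\al)/|\ga|,\,2/(z\eta)\}$, with $x_1>0$ and the first entry read as $\infty$ if $\ga=0$. The function $q_-$ increases on $[0,x_1]$ from $q_-(0)=\al$ to $q_-(x_1)\ge1+c$.

Put $u_1=x_1h^{1/4}$ and $u_2=(1+z)u_1$. Let $\beta$ be the odd continuous function with slope $\lambda$ on $[0,u_1]$, slope $\lambda-h/(2\vep)=1-1/z+o(1)$ on $[u_1,u_2]$, and slope $0$ on $[u_2,\infty)$. Then $\beta(u_2)=(z+o(1))u_1$, so $\beta>0$ on $(0,\infty)$. The map $\Lambda(p)=np+\beta(2p-1)/(2h)$ is increasing on $\mathbb R$. Define $T=\Lambda^{-1}(K)$.

By symmetry, assume that $t\ge0$. The event $|T-p|\le\vep$ says that $K\in[\Lambda(p-\vep),\Lambda(p+\vep)]$. This interval contains a block with offset $b=\beta(t)+O(h)$. The block can be taken to have $m$ points if $t\le u_1-2\vep$, $m-1$ points if $t\le u_2-2\vep$, and $m-O(1)$ points in all cases. Write its probability as $1-\de+2\phi(z)hS$. We show that $S>0$, using Lemma \ref{approx}(b) with $D=b^2-t^2$. For $t=O(h^{1/4})$, the error term there is $o(h+|D|)$.

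For $t\le u_1-2\vep$, we get $S=q_-(th^{-1/4})+o(1)\ge a-o(1)$.

For $u_1-2\vep\le t\le u_1+\sqrt h$, we have $0\le b\le\lambda t+O(h)$. Hence $S\ge q_-(x_1)-1-o(1)>0$.

For $u_1+\sqrt h\le t\le u_2$, we have $0\le b\le t-c\sqrt h$. So $-D$ is at least of order $h^{3/4}$, and it dominates all other terms.

For $t\ge u_2$, we have $-D\ge ct^2$. The other terms are $O(h+t^4)$, so $S>0$ for $t$ up to a small constant $t'$. For $t'\le t\le\bar t$, the probability is $G(z,0,t)+o(1)>1-\de$ by Lemma \ref{approx}(a). For $t\ge\bar t$, with $\bar t$ close to $1$, Chebyshev's inequality applies.
\end{proof}

To prove the theorem, let $m=\lceil\xi\rceil$, fix a small $\eta$, and use Lemma \ref{lowlem} with $a/4$ in place of $a$. Relations (\ref{id}) and (\ref{rel}) hold for every $z$, and $N\to\infty$ as before. Choose $n'$ with
\[
y(n')=\big(e(\theta/2)-2\eta\big)\sqrt{z/(2\vep)}+O(1).
\]
Then $\al(n')=\theta/2+o(1)$, so $n'$ is feasible by part (b). Hence $N\le n'$, which gives $y(N)\ge y(n')$ and $\al(N)\ge\theta/2-o(1)>0$.

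Let $m'$ be the integer with $\al'=m'-z\sqrt N\in(-a/4,1-a/4]$. Then $m'\le m$. Part (a) and (\ref{id}) give $m'-\xi\ge2\al'-o(1)>-a$. Since $m-1-\xi\le-a$, we must have $m'=m$. The same inequality now shows that $\al(N)=\theta/2+o(1)$, so part (a) gives $y(N)\le(e(\theta/2)+2\eta)\sqrt{z/(2\vep)}$. As $\eta$ is arbitrary,
\[
y(N)=\big(e(\theta/2)+o(1)\big)\sqrt{\f z{2\vep}}=-\Big(\f{(3-z^2)(2-\theta)}{12\vep}\Big)^{1/2}+o(\vep^{-1/2}).
\]
Substitution in (\ref{rel}) finishes the proof. \qed

\section{Proof of Theorem \ref{rand}}

Put $\mu=2\vep(n+\sqrt n)$ and $w=\mu h=2\vep(\sqrt n+1)$.

\medskip\noindent\emph{Upper bound.}
Let $n=\lceil(z/(2\vep)-1)^2+C\rceil$, so that $w-z\ge zCh^2/3$ for small $\vep$. The estimator
\[
T=\f{K+U+\sqrt n/2}{n+\sqrt n}
\]
has coverage probability $P(\mu,t,t)$. Take $\bar t$ as in the proof of Theorem \ref{crit}(I). For $|t|\ge\bar t$, Chebyshev's inequality gives (\ref{valid}), using only $|U|\le\f12$. For $|t|\le\bar t$ and large $C$, Lemma \ref{approx}(a) and (c) give
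\[
P(\mu,t,t)\ge1-\de+ct^4+c(w-z)-O(ht^2+h^2)>1-\de+h^2 .
\]

Now replace $U$ by $(r-\f12)/\binom nK-\f12$, where $r$ is the lexicographic rank of $(X_1,\dots,X_n)$ among the sequences with $K$ successes. Given $K=k$, this changes the probability of any interval by at most $1/\binom nk$. So for $|t|\le\bar t$, the coverage probability changes by at most $\sum_kp^k(1-p)^{n-k}$, which is exponentially small. Hence $N_{\rm ord}\le n$.

\medskip\noindent\emph{Lower bound.}
Let $T$ be a valid randomized estimator. Put $p_j=\f12+2\vep j$ and $t_j=4\vep j$ for $|j|\le J=\lfloor1/(8\vep)\rfloor$. By sufficiency, the numbers $\Pr\{|T-p_j|<\vep\mid K=k\}$ do not depend on $p$. For each $k$, their sum over $j$ is at most $1$. It follows that $(2J+1)(1-\de)\le n+1$, so $n$ is large when $\vep$ is small.

We claim that $w\ge z-Ch^2$ for a large constant $C$. If not, increase $\vep$ until $w=z-Ch^2$, and define the grid for this $\vep$. Let $I_j$ be the interval of length $\mu$ centred at $n/2+j\mu$. Its offset at $p_j$ is $t_j$. Let $f_j(x)=B(n,\lfloor x+\f12\rfloor,p_j)$ be the density of $K+U$.

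Choose positive weights $\pi_j$ with sum $1$ such that $\pi_jf_j=\pi_{j+1}f_{j+1}$ at the common endpoint of $I_j$ and $I_{j+1}$. The ratios $f_{j+1}/f_j$ are nondecreasing on the common support. So $\pi_jf_j=\max_i\pi_if_i$ on $I_j$, and for $j=\pm J$ this also holds on the adjoining outer half-line. Therefore
\begin{equation}\label{bayes}
1-\de<\int\max_j\pi_jf_j\le\sum_j\pi_jP(\mu,t_j,t_j)+\pi_J+\pi_{-J}.
\end{equation}
For an integer $k=n(p_j+\vep)+(2j+1)\vep\sqrt n+O(1)$, we have
\[
\ln\f{\pi_j}{\pi_{j+1}}=\int_{p_j}^{p_{j+1}}\f{k-np}{p(1-p)}\,dp
=2j\vep\sqrt n\int_{p_j}^{p_{j+1}}\f{dp}{p(1-p)}+O(h).
\]
The last integral lies between $8\vep$ and $32\vep/3$. Summing, we find positive constants with
\[
c_1e^{-c_2hj^2}\le\pi_j/\pi_0\le c_3e^{-c_4hj^2}.
\]
Hence $\sum_j\pi_jt_j^4=O(h^2)$, and $\pi_{\pm J}$ are exponentially small. By Lemma \ref{approx}(b),
\[
P(\mu,t_j,t_j)=1-\de-2\phi(z)Ch^2+O(h^2+t_j^4),
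\]
where the implied constant does not depend on $C$ when $n$ is large. This contradicts (\ref{bayes}) for large $C$, and proves the claim. The claim gives $z/(2\vep)-1\le\sqrt n+O(h)$. Hence $N_{\rm rand}\ge(z/(2\vep)-1)^2-O(1)$. \qed

\medskip
It remains to justify the bound for the sample proportion quoted in Section 2. Choose $p$ with $|t|\le h^2$ and $n(p-\vep)\in\mathbb Z$. The event $|K/n-p|<\vep$ then corresponds to a block of fewer than $2n\vep$ integers. By Lemma \ref{approx}(a), its probability is at most $2\Phi(2\vep\sqrt n)-1+O(h^2)$. So validity of $K/n$ requires $n\ge z^2/(4\vep^2)-O(1)$.

\end{document}
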